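# A Square-Root Law for Surrogate Dimension under Second-Order Stationarity, with Applications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the dimension of a surrogate loss can be reduced by giving up convexity. We consider twice differentiable surrogates whose conditional risks attain their minima, and judge each one by the worst prediction made at a second-order stationary point of a conditional risk. For every finite target loss, we characterize the infimum of this error, to within four dimensions, by a geometric quantity previously used as a lower bound for convex surrogates. It follows that every convex surrogate of dimension $D$ can be matched, up to an arbitrarily small additional error, in dimension $\sqrt{2D}+O(1)$.

For the 0-1 loss on $n$ classes, the infimum in dimension $d$ has order $1/d^2$ until $d=\sqrt{2n}+O(1)$, where it becomes zero. This improvement over the convex rate $1/d$ requires high precision. For normalized surrogates solved to tolerance $2^{-b}$, with $n\ge 2d^2$ and $b$ at least a constant multiple of $\log n$, the optimal error is $1/(d\min\{d,b\})$ up to a factor $O(\log n)$.

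## 1 Introduction

In surrogate risk minimization, one learns $d$ real-valued functions by minimizing a tractable loss and then converts their values into a prediction. A convex surrogate that is consistent for $n$-class classification needs $d\ge n-1$ [12]. Sarker [14] proposed to allow a small *unavoidable error* instead, and to study the hierarchy of the best errors attainable in each dimension. He showed that $d$ quantiles give error at most $2/(d+1)$.

The definition of this hierarchy in [14] does not restrict the surrogate, and some restriction is needed: the target loss itself can be written as a function of one real variable. Convexity is the usual choice, because it makes local optimization succeed. However, standard local methods reach approximate *second-order stationary points* of non-convex functions as well [6, 10]. It would be enough for every such point to give a good prediction. In this paper we determine the hierarchy under that requirement, for twice differentiable surrogates whose conditional risks attain their minima.

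Our main result, Theorem 1, holds for every finite target loss. It says that $d$ dimensions are worth as much as $d(d+3)/2$ linear equations certifying a prediction, up to a shift of four in $d$. The proof turns a discrete search procedure into a smooth loss. A few coordinates store a guess about the label distribution, and the Hessian in the other coordinates tests quadratically many equations at once. When the test fails, a direction of negative curvature leads to a better guess.

We then give two applications. The first is to the convex calibration dimension $D$ of a loss: dimension $\sqrt{2D}+O(1)$ suffices for arbitrarily small error, and this is optimal whenever the lower bound of [12] on $D$ is tight. The second is to multiclass classification, where we also account for the tolerance to which stationarity is achieved. At inverse polynomial tolerance, and with sufficiently many classes, no normalized surrogate improves on the quantile bound of [14] by more than a logarithmic factor. As the tolerance shrinks, the possible improvement grows until the error reaches order $1/d^2$.

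As in the theory of calibration, all results concern the conditional risk at a single instance. We make no claim about restricted function classes, finite samples, or the cost of evaluating the losses.

## 2 Background and Review of Literature

### 2.1 Surrogate Losses and Unavoidable Error

Let $\ell:[n]\times\widehat{\mathcal Y}\to\mathbb R_+$ be a loss with a finite prediction space, and let $\Delta_n$ be the probability simplex. For any function $f(y,\cdot)$ of a label, write $f(\mathbf p,\cdot)=\sum_y p_yf(y,\cdot)$. The regret of a prediction is

$$\mathrm{reg}(\mathbf p,\widehat y)=\ell(\mathbf p,\widehat y)-\min_{\widehat y'}\ell(\mathbf p,\widehat y').$$

Unmarked norms are Euclidean norms or operator norms, and logarithms have base 2. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Unavoidable Error).** Let $\psi:[n]\times\mathcal C\to\mathbb R_+$ and $\mathrm{pred}:\mathcal C\to\widehat{\mathcal Y}$, with $\mathcal C\subseteq\mathbb R^D$. The unavoidable error of $(\psi,\mathrm{pred})$ is the least $\varepsilon$ such that, for all $\mathbf p$ and all sequences $(u_i)$,

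$$\psi(\mathbf p,u_i)\to\inf_u\psi(\mathbf p,u)\quad\Longrightarrow\quad\limsup_i\,\mathrm{reg}(\mathbf p,\mathrm{pred}(u_i))\le\varepsilon .$$

This is the single-instance form of the definition in [14]. The pair is *calibrated* when $\varepsilon=0$. The *convex calibration dimension* $\mathrm{CCDim}(\ell)$ is the least dimension of a calibrated pair with $\mathcal C$ and all $\psi(y,\cdot)$ convex [12].

Tradeoffs between dimension and consistency have been studied through quantiles [1, 14], low-dimensional quadratic surrogates [16], label embeddings [11, 17], and hashing [19]. These constructions use convex losses.

### 2.2 Flats

Lower bounds for convex surrogates rest on the observation that a minimizer for one distribution is also a minimizer throughout an affine section of the simplex [1, 12]. Finocchiaro et al. [5] call these sections *flats*. We use a quantitative version of their condition.

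**Definition 2 (Flat Error).** The flat error of $\ell$ with $D$ equations is

$$\mathrm{fl}^\ell_D=\sup_{\mathbf p\in\Delta_n}\ \inf_{\substack{W\in\mathbb R^{D\times n}\\ W\mathbf p=0}}\ \min_{\widehat y}\ \max_{\substack{\mathbf q\in\Delta_n\\ W\mathbf q=0}}\mathrm{reg}(\mathbf q,\widehat y).$$

Thus $\mathrm{fl}^\ell_D$ is the regret that someone who knows $\mathbf p$ can certify with $D$ linear equations. It is non-increasing in $D$. The definition supplies no way of finding these equations when $\mathbf p$ is unknown.

### 2.3 Non-Convex Landscapes

Calauzènes and Usunier [4] show that calibrated ranking surrogates can be forced to have bad local minima when predictions are made by sorting. Here the prediction map is arbitrary.

The count $d(d+3)/2$ of first and second derivatives underlies Kuiper's bound for tight immersions [8], and the easy half of Theorem 1 uses the same count. A square-root threshold also occurs in the Burer–Monteiro method for semidefinite programs [3]. There it bounds the rank of a matrix variable, whereas here it bounds the total number of variables.

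Discrete local search has been encoded in smooth functions to show that second-order stationary points are hard to find [7]. Our construction uses two registers that take turns computing an improved state. We borrow this device from completeness proofs for discrete local search [15].

## 3 A General Framework for Non-Convex Surrogates

### 3.1 Stationary Error

**Definition 3 (Smooth and Normalized Surrogates).** A surrogate $\psi:[n]\times\mathbb R^d\to\mathbb R_+$ is *smooth* if each $\psi(y,\cdot)$ is $C^2$ and each $\psi(\mathbf p,\cdot)$ attains its minimum. It is *normalized* if, in addition, each $\psi(y,\cdot)$ has 1-Lipschitz gradient and Hessian, and each $\psi(\mathbf p,\cdot)$ has a minimizer in the unit ball.

A smooth surrogate with Lipschitz gradients and Hessians, whose minimizers can be chosen in a bounded set, becomes normalized after rescaling its argument and its values.

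**Definition 4 (Stationary Error).** A point $u$ is *$\tau$-stationary* for a function $F$ if

$$\|\nabla F(u)\|\le\tau\qquad\text{and}\qquad\nabla^2F(u)\succeq-\tau I.$$

The *$\tau$-stationary error* of $(\psi,\mathrm{pred})$ is the supremum of $\mathrm{reg}(\mathbf p,\mathrm{pred}(u))$ over all $\mathbf p$ and all $\tau$-stationary points $u$ of $\psi(\mathbf p,\cdot)$. We write:

- $\mathrm{er}^\ell_{S,d}$ for the infimum of the $0$-stationary error over smooth pairs of dimension $d$;
- $\mathrm{er}^\ell_{S,d,b}$ for the infimum of the $2^{-b}$-stationary error over normalized pairs of dimension $d$, where $b\ge1$ is an integer.

Clearly $\mathrm{er}^\ell_{S,d}\le\mathrm{er}^\ell_{S,d,b}$. Both are non-increasing in $d$, since a surrogate may ignore coordinates.

**Remark.** For a normalized surrogate, standard methods reach a $\tau$-stationary point from any start in the unit ball in a number of steps polynomial in $d$ and $1/\tau$ [6, 10]. If a learned function $f(x)$ is $\tau$-stationary for the conditional distribution at almost every $x$, then the excess $\ell$-risk of $\mathrm{pred}\circ f$ is at most the $\tau$-stationary error.

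### 3.2 The Square-Root Law

**Theorem 1 (Square-Root Law).** For every finite loss $\ell$ and every $d\ge1$,

$$\mathrm{er}^\ell_{S,d+4}\ \le\ \mathrm{fl}^\ell_{d(d+3)/2}\ \le\ \mathrm{er}^\ell_{S,d}.$$

Moreover, for each $\varepsilon>\mathrm{fl}^\ell_{d(d+3)/2}$, there are a normalized $C^\infty$ surrogate of dimension $d+4$, a prediction map and a tolerance $\tau>0$ with $\tau$-stationary error at most $\varepsilon$.

The surrogates are built from the following discrete objects.

**Definition 5 (Search Scheme).** A search scheme of order $m$, with parameters $\gamma,\delta\in(0,1]$, consists of:

- a finite set $\mathcal J$ of states, with scores $a(y,j)\in[0,1]$;
- symmetric $m\times m$ test matrices $A(y,j)$ with $\|A(y,j)\|\le1$;
- an update map $T:\mathcal J\times\mathbb R^m\to\mathcal J$.

Writing $\kappa=\gamma^2/64$, we require that for all $\mathbf p$, all $j$ and all $\|z\|\le2$,

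$$z^\top A(\mathbf p,j)z\le-\kappa\quad\Longrightarrow\quad a(\mathbf p,T(j,z))\le a(\mathbf p,j)-\delta. \tag{1}$$

Note that the update $T$ does not depend on $\mathbf p$.

**Theorem 2 (Surrogates from Search Schemes).** Consider a search scheme of order $m$ and an integer $r\ge1$, and let $d=m+2r+1$. There are a normalized $C^\infty$ surrogate $\psi$ of dimension $d$, a map $\mathrm{state}:\mathbb R^d\to\mathcal J$, and $\tau>0$ with

$$\log\frac1\tau\le C\left(\frac{\log|\mathcal J|}{r}+\Big\lceil\frac mr\Big\rceil\log\frac{d}{\gamma\delta}\right), \tag{2}$$

such that, for all $\mathbf p$, every $\tau$-stationary point $u$ of $\psi(\mathbf p,\cdot)$ satisfies $A(\mathbf p,\mathrm{state}(u))\succeq-\gamma I$.

We will test equations by placing them in a matrix of trace zero. If $D\le\binom{m+1}2-1$, fix a linear isometry $\mathrm{mat}$ from $\mathbb R^D$ into the symmetric $m\times m$ matrices of trace zero, with the Frobenius norm. Its adjoint satisfies $\|\mathrm{mat}^*(zz^\top)\|\le\|z\|^2$. Also,

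$$\mathrm{mat}(v)\succeq-\gamma I\quad\Longrightarrow\quad\|v\|\le\|\mathrm{mat}(v)+\gamma I\|_F\le\mathrm{tr}(\mathrm{mat}(v)+\gamma I)=m\gamma. \tag{3}$$

#### 3.2.1 Proof of Theorem 1: The Square-Root Law

Let $D=d(d+3)/2$.

*Lower bound.* Fix a smooth pair of dimension $d$, a distribution $\mathbf p$, and a minimizer $u$ of $\psi(\mathbf p,\cdot)$. Let $L_y\in\mathbb R^D$ list the first and second partial derivatives of $\psi(y,\cdot)$ at $u$. Let $W$ have columns $L_y-\sum_{y'}p_{y'}L_{y'}$, so that $W\mathbf p=0$.

If $\mathbf q\in\Delta_n$ and $W\mathbf q=0$, then $\psi(\mathbf q,\cdot)$ and $\psi(\mathbf p,\cdot)$ have the same gradient and Hessian at $u$. Hence $u$ is $0$-stationary for $\psi(\mathbf q,\cdot)$, and $\mathrm{reg}(\mathbf q,\mathrm{pred}(u))$ is at most the stationary error of the pair. This gives $\mathrm{fl}^\ell_D\le\mathrm{er}^\ell_{S,d}$.

*Upper bound.* Fix $\varepsilon>\mathrm{fl}^\ell_D$ and put $m=d+1$, so that $D=\binom{m+1}2-1$. Each distribution lies on a flat $\{\mathbf q\in\Delta_n:W\mathbf q=0\}$ on which some $\widehat y$ has regret less than $\varepsilon$. Scale $W$ so that its columns have norm at most 1. By compactness, there is $\beta>0$ such that, on $\Delta_n$,

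$$\|W\mathbf q\|\le2\beta\quad\Longrightarrow\quad\mathrm{reg}(\mathbf q,\widehat y)<\varepsilon. \tag{4}$$

The open sets $\{\|W\mathbf q\|<\beta\}$ cover $\Delta_n$. Choose a finite subcover, with data $(W_i,\beta_i,\widehat y_i)$, and choose $\gamma\in(0,1]$ with $2m\gamma\le\min_i\beta_i$.

Let $\mathcal J\subset\Delta_n$ be a finite $\kappa^2/(24n)$-net. Assign to each $j\in\mathcal J$ an index $i=i(j)$ with $\|W_ij\|<\beta_i$. With $\mathbf e_y$ the $y$-th unit vector, set

$$a(y,j)=\tfrac12\|\mathbf e_y-j\|^2,\qquad A(y,j)=\tfrac12\,\mathrm{mat}\big(W_i(\mathbf e_y-j)\big).$$

Then $a(\mathbf p,j)$ equals $\frac12\|\mathbf p-j\|^2$ plus a term independent of $j$. For $\|z\|\le2$,

$$z^\top A(\mathbf p,j)z=\langle g,\mathbf p-j\rangle,\qquad g=\tfrac12W_i^\top\mathrm{mat}^*(zz^\top),\qquad\|g\|\le2\sqrt n.$$

A failed test therefore gives a hyperplane separating $j$ from $\mathbf p$, and we can update as in the relaxation method [2]. Define $T(j,z)$ by projecting $j-\frac{\kappa}{4n}g$ onto $\Delta_n$ and rounding to $\mathcal J$. If $\langle g,\mathbf p-j\rangle\le-\kappa$, then

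$$\Big\|\mathbf p-j+\frac\kappa{4n}g\Big\|^2\le\|\mathbf p-j\|^2-\frac{\kappa^2}{4n}.$$

Projection does not increase the distance to $\mathbf p$. The squared distance is 3-Lipschitz on $\Delta_n$, so rounding adds at most $\kappa^2/(8n)$. Thus (1) holds with $\delta=\kappa^2/(16n)$.

Apply Theorem 2 with $r=1$, which gives dimension $m+3=d+4$. When $\mathrm{state}(u)=j$, predict $\widehat y_{i(j)}$. At a $\tau$-stationary point for $\mathbf p$, (3) gives $\|W_i(\mathbf p-j)\|\le2m\gamma\le\beta_i$. Hence $\|W_i\mathbf p\|\le2\beta_i$, and (4) bounds the regret by $\varepsilon$. □

#### 3.2.2 Proof of Theorem 2: Surrogates from Search Schemes

The coordinates are two registers $x,x'\in\mathbb R^r$, a test vector $z\in\mathbb R^m$, and a switch $\theta\in\mathbb R$.

*Encoding the states.* Put $\mu=\gamma^2/(256m)$ and $\mathcal I=\mathbb Z\cap[-2/\mu,2/\mu]$. Partition $[m]$ into blocks $B_1,\dots,B_r$, possibly empty, of size at most $\lceil m/r\rceil$. Let

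$$K=\big\lceil|\mathcal J|^{1/r}\big\rceil\,|\mathcal I|^{\lceil m/r\rceil}.$$

Write each state $j$ as a word of $r$ digits, and pair its $i$-th digit with the block $k_{B_i}$ of a vector $k\in\mathcal I^m$. This gives an injection

$$\mathrm{code}:\mathcal J\times\mathcal I^m\to\{0,\dots,K-1\}^r$$

whose $i$-th coordinate depends only on $j$ and $k_{B_i}$. Extend it to $k\in\mathbb Z^m$ by clipping the entries of $k$ to $\mathcal I$. Choose $J:\mathbb Z^r\to\mathcal J$, with period $K$ in each coordinate, such that

$$J(\mathrm{code}(j,k))=T(j,\mu k)\qquad(j\in\mathcal J,\ k\in\mathcal I^m). \tag{5}$$

*Auxiliary functions.* Fix $C^\infty$ functions of one variable with the following properties. Only the last depends on the scheme.

- $\rho\ge0$ is supported in $[-\frac23,\frac23]$, and $\sum_{l\in\mathbb Z}\rho(s-l)=1$. Thus $\rho=1$ on $[-\frac13,\frac13]$. For vectors, write $\rho_l(x)=\prod_i\rho(x_i-l_i)$.
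- $\omega\ge0$ has period 1, vanishes on $[-\frac14,\frac14]$, and has $\omega''\le-1$ on $[\frac13,\frac23]$.
- $\chi=1$ on $[0,2]$, $\chi=0$ on $[9,\infty)$, and $|(s\chi(s))'|\le1$ for $s\ge0$.
- $h(s)=s^2/2$ on $[0,2]$, $h'\ge2$ on $[2,\infty)$, and $h'$ is eventually constant.
- $H$ has period $K$, and $H''(s)=-1/K$ whenever $s$ is at distance at least $\frac14$ from $K\mathbb Z$.

To obtain $H$, take a fixed nonnegative bump $\sigma$ of integral 1 supported in $[-\frac14,\frac14]$. The function $\sum_l\sigma(s-lK)-1/K$ has mean zero, so it has a periodic second antiderivative. We may arrange $0\le H\le K$ and $|H'|\le1$.

*The loss.* Define

$$\begin{aligned}
\Omega(x)&=\sum_i\omega(x_i),\\
\widehat a(y,x)&=\sum_{l\in\mathbb Z^r}\rho_l(x)\,a(y,J(l)),\\
U(y,x,z)&=\chi(\|z\|^2)\sum_{l\in\mathbb Z^r}\rho_l(x)\,z^\top A(y,J(l))z,\\
V(x,x',z)&=\sum_{l\in\mathbb Z^r}\sum_{k\in\mathbb Z^m}\rho_l(x)\rho_k(z/\mu)\sum_{i=1}^rH\big(x_i'-\mathrm{code}_i(J(l),k)\big).
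\end{aligned}$$

Let $M\ge1$ bound these four functions and the norms of their derivatives up to order three. We may take $M\le(dK/\mu)^C$. Indeed, a partial derivative of order at most three affects at most three factors $\rho$. The sums $\sum_l|\rho^{(i)}(s-l)|$ are bounded for $i\le3$, and the other factors sum to 1.

Set

$$\lambda_1=\frac\delta{8M},\quad\lambda_2=\frac{\lambda_1\gamma^2}{16M},\quad\xi=\frac{\lambda_2}{2K},\quad t_0=\frac\xi{28M^2},\quad\tau_0=\frac{\delta t_0^3}4,$$

and define

$$G(y,x,x',z)=4M\,\Omega(x)+\widehat a(y,x)+\lambda_1\big(U(y,x,z)+h(\|z\|^2)\big)+\lambda_2V(x,x',z).$$

Let $\overline G$ be $G$ with $x$ and $x'$ exchanged. With $t=\sin^2\theta$, the loss before normalization is

$$F=(1-t)\,G+t\,\overline G+\frac\delta4\,t(1-t).$$

The term involving $h$ cancels in $\overline G-G$. Hence $\overline G-G$ and its derivatives up to order three are bounded by $14M^2$.

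If $t\le\frac12$, the state of a point is $J(l)$, where $l$ is a nearest integer point to $x$. Otherwise we use $x'$ in the same way.

Now fix $\mathbf p$ and average all these functions over $y\sim\mathbf p$. Let $(x,x',z,\theta)$ be $\tau_0$-stationary for $F$. We use two elementary facts. Stationarity is preserved when some coordinates are held fixed. Adding a function whose first two derivatives have norm at most $\beta$ increases the tolerance by at most $\beta$.

*Step 1: the switch selects one register.* Put $E=\overline G-G+\frac\delta4(1-2t)$, and use dots for derivatives in $\theta$. Then

$$\dot F=\dot t\,E,\qquad\ddot F=\ddot t\,E-\tfrac\delta2\,\dot t^{\,2},\qquad\dot t^{\,2}=4t(1-t),\qquad\ddot t=2(1-2t). \tag{6}$$

Multiply $\ddot F\ge-\tau_0$ by $|\dot t|\le1$ and use $|\dot tE|\le\tau_0$. This gives $\frac\delta2|\dot t|^3\le3\tau_0$, so $|\dot t|\le2t_0$. Therefore

$$\min\{t,1-t\}\le\dot t^{\,2}/2\le t_0.$$

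Exchanging the registers and replacing $\theta$ by $\pi/2-\theta$ preserves $F$, so we may assume $t\le t_0$. Since $\tau_0+14M^2t_0\le\xi$, the point $(x,x',z)$ is $\xi$-stationary for $G$.

*Step 2: the selected register holds a state.* If some $x_i$ were at distance at least $\frac13$ from $\mathbb Z$, then

$$\partial^2_{x_i}G\le-4M+3M<-\xi,$$

which is impossible. So $\rho_l(x)=1$ for the nearest integer point $l$. Write $j=J(l)$ and $A=A(\mathbf p,j)$.

*Step 3: the test vector detects a failure.* Since $(\xi+\lambda_2M)/\lambda_1\le\gamma^2/8$, the point $z$ is $\gamma^2/8$-stationary for

$$\phi(z)=\chi(\|z\|^2)\,z^\top Az+h(\|z\|^2).$$

Along any ray, the derivative of $\phi$ with respect to $s=\|z\|^2$ is at least 1 for $s\ge2$. Hence $\|z\|^2<2$. In this region,

$$\nabla\phi=2Az+2\|z\|^2z,\qquad\nabla^2\phi\preceq2A+6\|z\|^2I.$$

Assume now that $A$ has an eigenvalue below $-\gamma$. We will derive a contradiction. The Hessian condition gives $6\|z\|^2\ge2\gamma-\gamma^2/8$, so $\|z\|^2\ge\gamma/4$ and $\|z\|^3\ge\gamma^2/8$. Taking the inner product of the gradient with $z$ gives

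$$z^\top Az\le-\|z\|^4+\frac{\gamma^2}{16}\|z\|\le-\frac12\|z\|^4\le-2\kappa. \tag{7}$$

*Step 4: the other register holds an improved state.* For each $i$,

$$\lambda_2\sum_k\rho_k(z/\mu)\,H''\big(x'_i-\mathrm{code}_i(j,k)\big)=\partial^2_{x_i'}G\ge-\xi>-\frac{\lambda_2}K.$$

Thus there is $k^{(i)}$ with $\rho_{k^{(i)}}(z/\mu)>0$ such that $x_i'$ is within $\frac14$ of $\mathrm{code}_i(j,k^{(i)})$ modulo $K$. Let $k$ agree with $k^{(i)}$ on $B_i$ for every $i$. Then each coordinate of $x'$ is within $\frac14$ of the corresponding coordinate of $\mathrm{code}(j,k)$, modulo $K$.

We have $\|z-\mu k\|\le\mu\sqrt m\le\kappa/4$. In particular, $\|\mu k\|\le2$ and $k\in\mathcal I^m$. By (7),

$$(\mu k)^\top A(\mu k)\le-2\kappa+4\|z-\mu k\|\le-\kappa.$$

It follows from (1) and (5) that $\widehat a(\mathbf p,x')\le\widehat a(\mathbf p,x)-\delta$. Also $\Omega(x')=0\le\Omega(x)$. Hence

$$\overline G-G\le-\delta+2M(\lambda_1+\lambda_2)\le-\delta/2.$$

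*Step 5: the switch is unstable.* We now have $E\le-\delta/4$ and $\ddot t\ge1$. By (6), $\ddot F\le-\delta/4<-\tau_0$, a contradiction. Therefore $A(\mathbf p,j)\succeq-\gamma I$.

*Normalization.* The function $F$ is periodic in $x,x',\theta$ and tends to infinity with $\|z\|$, so it attains its minimum. A minimizer has $\|z\|^2<2$ by Steps 1–3. By periodicity, some minimizer lies in the ball of radius $R=dK$.

We have $F\ge-1$, and the second and third derivatives of $F$ are bounded by $CM^2$. Put $\lambda_0=1/(CM^2R^3)$ and

$$\psi(y,u)=\lambda_0\big(1+F(y,Ru)\big),\qquad\tau=\lambda_0\tau_0.$$

Then $\psi$ is normalized. If $u$ is $\tau$-stationary for $\psi(\mathbf p,\cdot)$, then $Ru$ is $\tau_0$-stationary for $F(\mathbf p,\cdot)$, and we let $\mathrm{state}(u)$ be the state of $Ru$. Finally, $1/\tau\le(dK/(\gamma\delta))^C$, which gives (2). □

## 4 Application to the Convex Calibration Dimension

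### 4.1 Setting

Let $d^*(\ell)$ be the least $d\ge1$ with $\mathrm{er}^\ell_{S,d}=0$. This is the dimension needed for arbitrarily small stationary error.

For a distribution $\mathbf p$, take the differences $\ell(\cdot,\widehat y)-\ell(\cdot,\widehat y')$ between predictions that are optimal at $\mathbf p$, restricted to the support of $\mathbf p$. Let $\nu(\ell)$ be the largest dimension of their span, over all $\mathbf p$. In this notation, the feasible subspace bound of Ramaswamy and Agarwal [12] is $\mathrm{CCDim}(\ell)\ge\nu(\ell)$.

### 4.2 Theoretical Results

**Theorem 3 (Compression of Convex Surrogates).** If a convex surrogate of dimension $D\ge1$ has unavoidable error $\varepsilon$, then

$$\mathrm{er}^\ell_{S,\lceil\sqrt{2D}\rceil+4}\le\varepsilon.$$

Moreover, if $\mathrm{CCDim}(\ell)\ge1$, then

$$\sqrt{2\nu(\ell)}-\tfrac32\ \le\ d^*(\ell)\ \le\ \Big\lceil\sqrt{2\,\mathrm{CCDim}(\ell)}\Big\rceil+4.$$

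*Proof.* We first show that $\mathrm{fl}^\ell_{D+1}\le\varepsilon$, adapting the flat argument of [5, 12]. We use the following form of Fenchel duality [13, Theorem 16.4]: if the relative interiors of the domains of finitely many proper convex functions $f_i$ intersect, then

$$\Big(\sum_if_i\Big)^*(0)=\min\Big\{\sum_if_i^*(g_i):\sum_ig_i=0\Big\}.$$

Fix $\mathbf p$ with support $S$, and apply this to the functions $p_y\psi(y,\cdot)$ for $y\in S$. We obtain $g_y\in\mathbb R^D$ with $\sum_{y\in S}p_yg_y=0$ and

$$\inf_u\psi(\mathbf p,u)=\sum_{y\in S}p_y\inf_u\big(\psi(y,u)-\langle g_y,u\rangle\big).$$

Take a minimizing sequence for $\psi(\mathbf p,\cdot)$ along which the prediction is a constant $\widehat y$. It is a minimizing sequence for each term on the right. It is therefore also one for $\psi(\mathbf q,\cdot)$ whenever $\sum_{y\in S}q_yg_y=0$ and $\sum_{y\notin S}q_y=0$. On this flat, $\widehat y$ has regret at most $\varepsilon$.

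For $d=\lceil\sqrt{2D}\rceil$ we have $d(d+3)/2\ge D+1$, so Theorem 1 gives both upper bounds.

For the lower bound, suppose that $D'=d(d+3)/2<\nu(\ell)$. Choose $\mathbf p$ attaining $\nu(\ell)$, with support $S$. Define

$$|v|_{\mathbf p}=\max_{\widehat y,\widehat y'\text{ optimal at }\mathbf p}\big\langle\ell(\cdot,\widehat y)-\ell(\cdot,\widehat y'),v\big\rangle.$$

These differences vanish on $\mathbf p$, so they still have rank $\nu(\ell)$ on the vectors of sum zero supported in $S$. Choose a $\nu(\ell)$-dimensional subspace of such vectors on which $|\cdot|_{\mathbf p}$ is a norm. Choose $\beta>0$ so that $\mathbf p\pm v\in\Delta_n$ for all $v$ in this subspace with $|v|_{\mathbf p}=\beta$.

Any matrix with $D'$ rows annihilates one such $v$. Comparing an arbitrary prediction $\widehat y$ with the predictions optimal at $\mathbf p$ gives

$$\mathrm{reg}(\mathbf p+v,\widehat y)+\mathrm{reg}(\mathbf p-v,\widehat y)\ge|v|_{\mathbf p}=\beta.$$

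Thus $\mathrm{er}^\ell_{S,d}\ge\mathrm{fl}^\ell_{D'}\ge\beta/2>0$. It follows that $d^*(d^*+3)\ge2\nu(\ell)$, which gives the claim. □

**Example 1 (Ranking).** Suppose predictions are rankings of $s$ items, labels are ordered pairs of distinct items, and the loss is 1 when the ranking reverses the pair. All rankings are optimal under the uniform distribution. Adjacent transpositions show that the differences of loss vectors span a space of dimension $\binom s2$. Since $\mathrm{CCDim}$ is at most the affine dimension of the loss vectors [12], we get $\nu=\mathrm{CCDim}=\binom s2$. By Theorem 3, $d^*=s+O(1)$.

**Example 2 (The $F_1$ Loss).** For multi-label prediction with $s$ tags, $\mathrm{CCDim}=O(s^2)$ [20]. Zhang [18] proves a matching lower bound by showing $\nu=\Omega(s^2)$. Hence $d^*=\Theta(s)$.

## 5 Application to Multiclass Classification

### 5.1 Setting

We now take $\ell$ to be the 0-1 loss on $n$ classes, so that $\mathrm{reg}(\mathbf p,\widehat y)=\max_yp_y-p_{\widehat y}$.

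We use coarse probability estimation from quantiles [1, 14]. Spread label $y$ uniformly over $[y-1,y]$, giving it the distribution function

$$\Phi(y,w)=\min\{1,(w-y+1)_+\}.$$

Given $w\in[0,n]^{c-1}$, let $N_y(w)$ count the indices $i$ with $\max\{1,\lceil w_i\rceil\}=y$. Let $\mathrm{pred}_c(w)$ be a label with the largest count. The next lemma is Theorem 12 of [14], adapted to approximate quantiles.

**Lemma 1 (Coarse Probability Estimation).** If $|\Phi(\mathbf q,w_i)-i/c|\le\beta$ for all $i$, then $\mathrm{reg}(\mathbf q,\mathrm{pred}_c(w))\le2/c+4\beta$.

*Proof.* If $i$ is counted by $N_y$, then $i/c$ lies in $[\Phi(\mathbf q,y-1)-\beta,\ \Phi(\mathbf q,y)+\beta]$. Conversely, $i$ is counted whenever $i/c$ lies in $(\Phi(\mathbf q,y-1)+\beta,\ \Phi(\mathbf q,y)-\beta)$. Counting multiples of $1/c$ in these intervals gives $|N_y/c-q_y|\le1/c+2\beta$ for every $y$. The claim follows. □

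### 5.2 Theoretical Results

We first describe the hierarchy at zero tolerance.

**Theorem 4 (The Hierarchy for the 0-1 Loss).** For $d\ge5$,

$$\mathrm{er}^{\text{0-1}}_{S,d}\le\frac4{(d-2)(d-3)},$$

and $\mathrm{er}^{\text{0-1}}_{S,d}=0$ if $n\le\binom{d-2}2$. For $d\ge1$ and $n>\binom{d+2}2$,

$$\mathrm{er}^{\text{0-1}}_{S,d}\ge\frac2{d^2+3d+4}.$$

*Proof.* Given $\mathbf p$ and $c=D+1$, choose $w_i$ with $\Phi(\mathbf p,w_i)=i/c$. The $D$ equations $\Phi(\mathbf q,w_i)=i/c$ define a flat through $\mathbf p$, so Lemma 1 gives $\mathrm{fl}^{\text{0-1}}_D\le2/(D+1)$. If $D\ge n-1$, then $\{\mathbf p\}$ is itself a flat, and $\mathrm{fl}^{\text{0-1}}_D=0$.

If $n\ge D+2$, let $\mathbf p$ be uniform on $D+2$ labels. Every flat with $D$ equations through $\mathbf p$ contains a chord of that face passing through $\mathbf p$. Write $\mathbf p=\alpha\mathbf q+(1-\alpha)\mathbf q'$, where $\mathbf q,\mathbf q'$ are the endpoints. Each endpoint vanishes on one of the $D+2$ labels. Hence both $\alpha\max_yq_y$ and $(1-\alpha)\max_yq'_y$ are at least $1/(D+2)$. For any $\widehat y$,

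$$\alpha\,\mathrm{reg}(\mathbf q,\widehat y)+(1-\alpha)\,\mathrm{reg}(\mathbf q',\widehat y)\ge\frac2{D+2}-p_{\widehat y}\ge\frac1{D+2}.$$

Thus $\mathrm{fl}^{\text{0-1}}_D\ge1/(D+2)$. Substituting these three bounds in Theorem 1 completes the proof. □

For comparison, the inequality $\mathrm{fl}^\ell_{D+1}\le\varepsilon$ from the proof of Theorem 3 shows that convex surrogates of dimension $d\le n-3$ have unavoidable error at least $1/(d+3)$. The next two theorems determine, up to a logarithmic factor, how much precision is needed to do better.

**Theorem 5 (Lower Bound at Finite Precision).** Let $d,b\ge1$ and $s=\lceil500\,db/\log(2b)\rceil$. If $n\ge2s$, then

$$\mathrm{er}^{\text{0-1}}_{S,d,b}\ge\frac1{8s}.$$

**Theorem 6 (Dimension, Precision and Error).** There is an absolute constant $C$ such that, for $d\ge7$, $n\ge2d^2$ and $b\ge C\log n$,

$$\frac1C\max\Big\{\frac1{d^2},\frac{\log b}{db}\Big\}\ \le\ \mathrm{er}^{\text{0-1}}_{S,d,b}\ \le\ C\max\Big\{\frac1{d^2},\frac{\log n}{db}\Big\}.$$

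**Remark.** Inverse polynomial tolerance corresponds to $b=\Theta(\log n)$. In that regime, Theorem 5 shows that error below $1/(4n)$ requires $d=\Omega(n\log\log n/\log n)$. Thus nearly all of the lower bound $n-1$ for convex surrogates extends to normalized non-convex surrogates.

#### 5.2.1 Proof of Theorem 5: Lower Bound at Finite Precision

We show that one report can be stationary for only a small volume of distributions, and that there are too few distinguishable reports to cover them all.

Let $\tau=2^{-b}$, and suppose a normalized pair has $\tau$-stationary error below $1/(8s)$. For $v\in[-1,1]^s$, define a distribution $\mathbf q(v)$ on the first $2s$ labels by

$$q_{2i-1}(v)=\frac{1+v_i}{2s},\qquad q_{2i}(v)=\frac{1-v_i}{2s}.$$

Let $Q=[-\frac14,\frac14]^s$. If $w\in Q$ and $\|v\|_\infty=\frac12$, then every $\widehat y$ satisfies

$$\mathrm{reg}(\mathbf q(w+v),\widehat y)+\mathrm{reg}(\mathbf q(w-v),\widehat y)\ge\frac{\|v\|_\infty-\|w\|_\infty}s\ge\frac1{4s}. \tag{8}$$

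So no report is $\tau$-stationary for both of these distributions.

*Step 1: one report serves a large symmetric set.* The unit ball of $\mathbb R^d$ has a $\tau$-net of size $N\le(3/\tau)^d\le2^{3db}$. By normalization, a net point within distance $\tau$ of a minimizer is $\tau$-stationary. Hence there is a net point $u$ such that the closed set

$$S=\{v\in Q:u\text{ is }\tau\text{-stationary for }\psi(\mathbf q(v),\cdot)\}$$

has volume at least $2^{-s}/N$. By Fubini's theorem,

$$\int_Q\mathrm{vol}\big(S\cap(2w-S)\big)\,dw=2^{-s}\,\mathrm{vol}(S)^2.$$

Since $\mathrm{vol}(Q)=2^{-s}$, there is $w\in Q$ for which $Z=\{v:w+v\in S,\ w-v\in S\}$ satisfies

$$\mathrm{vol}(Z)\ge4^{-s}N^{-2}. \tag{9}$$

*Step 2: this set lies in a small ellipsoid.* Let $g(v)$ and $\Gamma(v)$ be the gradient and Hessian of $\psi(\mathbf q(v),\cdot)$ at $u$. Stationarity at tolerance $\tau$ is equivalent to

$$P(v)=\begin{pmatrix}\tau&g(v)^\top&0\\ g(v)&\tau I&0\\0&0&\Gamma(v)+\tau I\end{pmatrix}\succeq0.$$

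This matrix has size $2d+1\le3d$ and is affine in $v$. Write $P(w+v)=P_0+B(v)$ with $B$ linear.

For $v\in Z$ we have $P_0\pm B(v)\succeq0$. Therefore $P_0\succeq0$, and $B(v)$ vanishes on $\ker P_0$. The latter holds for all $v$, since $Z$ has positive volume and so spans $\mathbb R^s$.

Working on the range of $P_0$, define $\widetilde B(v)=P_0^{-1/2}B(v)P_0^{-1/2}$. Then both matrices $P(w\pm v)$ are positive semidefinite exactly when $\|\widetilde B(v)\|\le1$. Consider the Dikin ellipsoid [9]

$$\mathcal E=\{v:\|\widetilde B(v)\|_F\le1\}.$$

Comparing the operator and Frobenius norms gives $Z\subseteq\sqrt{3d}\,\mathcal E$.

On the other hand, $P(w\pm v)\succeq0$ for all $v\in\mathcal E$. By (8), $\mathcal E$ contains no vector with $\|v\|_\infty=\frac12$. As it is convex and contains 0, it lies in $[-\frac12,\frac12]^s$. It is therefore the image of the unit ball under a matrix whose rows have norm at most $\frac12$.

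The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$. Hadamard's inequality now gives

$$\mathrm{vol}(Z)\le2^{-s}\Big(\frac{6\pi ed}s\Big)^{s/2}. \tag{10}$$

*Step 3: comparison.* Since $24\pi e<205$, inequalities (9) and (10) imply

$$s\log\frac s{205d}\le4\log N\le12\,db.$$

The inequality $\log x\le1.1\sqrt x$ and the choice of $s$ give $s/(205d)\ge\sqrt{2b}$. The left side is therefore at least $\frac s2\log(2b)\ge250\,db$, a contradiction. □

#### 5.2.2 Proof of Theorem 6: Dimension, Precision and Error

Theorem 4 gives the lower bound $1/d^2$. Let $s$ be as in Theorem 5. If $s\le d^2$, that theorem gives the lower bound $1/(8s)$. If $s>d^2$, the same bound follows from $1/d^2$. This proves the left inequality.

For the right inequality, we build a search scheme whose states are vectors of quantiles. Let $m=r=\lfloor(d-1)/3\rfloor\ge d/5$, and let $2\le c\le\binom{m+1}2$. On $\mathbb R^{c-1}$, define

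$$\Psi(y,w)=\sum_{i=1}^{c-1}\int_0^{w_i}\Big(\Phi(y,t)-\frac ic\Big)\,dt.$$

Up to a term independent of $w$, this is the sum of the expected pinball losses of the spread label. Its gradient is 1-Lipschitz and has entries in $[-1,1]$. Also, $|\Psi|\le cn$ on $[0,n]^{c-1}$.

Put $\gamma=1/(4c^2m)$. Let $\mathcal J$ be the grid in $[0,n]^{c-1}$ with spacing $\kappa^2/(16c)$, and set

$$a(y,w)=\frac{\Psi(y,w)+cn}{2cn},\qquad A(y,w)=\frac1c\,\mathrm{mat}\big(\nabla\Psi(y,w)\big).$$

For $\|z\|\le2$, the vector $g=\mathrm{mat}^*(zz^\top)/c$ has $\|g\|\le2$, and $z^\top A(\mathbf p,w)z=\langle g,\nabla\Psi(\mathbf p,w)\rangle$. Define $T(w,z)$ by clipping $w+\kappa g/4$ to $[0,n]^{c-1}$ and rounding to the grid.

If $\langle g,\nabla\Psi(\mathbf p,w)\rangle\le-\kappa$, then

$$\Psi(\mathbf p,w+\kappa g/4)\le\Psi(\mathbf p,w)-\frac{\kappa^2}4+\frac{\kappa^2}8.$$

Clipping does not increase $\Psi$, since each integrand is negative below 0 and positive above $n$. Rounding adds at most $\kappa^2/16$. So (1) holds with $\delta=\kappa^2/(32cn)$.

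Apply Theorem 2, which gives dimension $3m+1\le d$, and predict $\mathrm{pred}_c(\mathrm{state}(u))$. At a $\tau$-stationary point with state $w$, (3) gives

$$\|\nabla\Psi(\mathbf p,w)\|\le cm\gamma=\frac1{4c}.$$

By Lemma 1, the regret is at most $3/c$.

It remains to choose $c$. Both $1/\gamma$ and $1/\delta$ are polynomial in $n$, and $\log|\mathcal J|\le Cc\log n$. Hence (2) gives $\log(1/\tau)\le C_1(c/d+1)\log n$ for an absolute constant $C_1$. For $b\ge2C_1\log n$, take

$$c=\min\left\{\binom{m+1}2,\ \Big\lfloor\frac{db}{2C_1\log n}\Big\rfloor\right\}\ge2.$$

Then $\tau\ge2^{-b}$, so $\mathrm{er}^{\text{0-1}}_{S,d,b}\le3/c$, which is the required bound. □

## 6 Conclusions

We have characterized, to within four dimensions, the hierarchy of smooth surrogates judged at all of their second-order stationary points. For every finite loss, this hierarchy is given by the flat error with quadratically many equations. For the 0-1 loss, the resulting saving is governed by precision. It is at most logarithmic at inverse polynomial tolerance, and under the conditions of Theorem 6 a construction based on quantiles is within a logarithmic factor of optimal.

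Two questions remain open. First, our surrogates of dimension $\sqrt{2n}+O(1)$ have arbitrarily small stationary error, but we have not shown that a single one has error exactly zero. Second, the bounds in Theorem 6 can differ by a factor of order $\log n/\log b$.
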